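# Pathwise Convergence of Proportional-Fair Sharing: An Exact Criterion and a Cube-Root Law Under Nondegenerate Mean Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner and Whiting proved that the throughputs of the proportional fair scheduler (PFS) converge weakly to a unique, utility-maximizing point when the channel rates are bounded, have a bounded density, and satisfy continuity and averaging conditions. We replace these probabilistic hypotheses by a condition on the individual channel path that is necessary and sufficient. Suppose that the users' running mean rates, including any offsets, stay between two positive constants, and that the contribution of a single slot tends to zero. Then PFS is asymptotically optimal if and only if some schedule is, even one that knows the whole future. It converges if and only if some asymptotically optimal schedule converges. More generally, if some schedule eventually stays within $\delta$ of the hindsight-optimal utility, then PFS eventually stays within $O(\delta^{1/3})$, and the exponent $1/3$ is exact. For sample-average throughputs we deduce almost sure convergence on every stationary ergodic channel with finite positive mean rates, and the iterated-logarithm rate when the slots are i.i.d. with finite variance. Extensions with positive offsets cover $\alpha$-fair utilities and, with a weaker exponent, general bounded rate sets.

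## 1 Introduction: The Algorithm and the Question

A base station serves $N$ backlogged users. In slot $n\ge1$ it sees the rates $R_n=(r_{1,n},\dots,r_{N,n})\ge0$. A *schedule* gives user $i$ a share $\pi_{i,n}\ge0$ of the slot, with $\sum_i\pi_{i,n}=1$. The shares may depend on the entire channel path, future included. We denote a schedule by its throughput sequence

$$\varphi_{i,n}=(1-\epsilon_n)\varphi_{i,n-1}+\epsilon_n r_{i,n}\pi_{i,n},\qquad \varphi_0=\theta_0\ge0. \tag{1.1}$$

Throughout, $0<\epsilon_n\le1/2$ and $t_n=\epsilon_1+\dots+\epsilon_n\to\infty$. The choice $\epsilon_n=1/(n+1)$ gives the sample average, and $\epsilon_n\equiv\epsilon$ gives the discounted throughput.

Fix offsets $d_i\ge0$ with $d_i+\theta_{i,0}>0$. PFS, whose throughput we write as $\theta_n$, gives all of slot $n$ to a user in

$$\arg\max_i\ r_{i,n}/(d_i+\theta_{i,n-1}). \tag{1.2}$$

Ties may be broken in any way. The original algorithm has $d=0$. The associated utility is

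$$U(x)=\sum_i\log(d_i+x_i). \tag{1.3}$$

**Earlier work.** Kushner and Whiting [8, Theorems 2.2 and 2.3] take $d_i>0$ and bounded rates with a bounded density. Under continuity and averaging conditions, they use a mean ODE and the theory of monotone dynamical systems to prove weak convergence to a unique optimal point. Agrawal and Subramanian [1] and Stolyar [12] prove asymptotic optimality of more general gradient rules by fluid limits; in [12] the channel is a finite Markov chain.

For bounded i.i.d. rates, Neely [11] bounds the utility error by $O(\log n/n)$ for smooth utilities, and the mean-square error likewise for strongly concave ones. Yang, Kumar and Kroer [13] obtain the same order of regret for a greedy rule and generalized-mean welfare. In fair division, (1.2) is called PACE [6, 9, 14]. Yang, Liao, Gao and Kroer [14] treat $d=0$ and bounded rates. They prove mean-square convergence at rate $\tilde O(1/n)$ for i.i.d. input, with further error terms for input that is block independent or mixes in total variation.

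The known guarantees for arbitrary paths are of a different kind. No online rule is close to the hindsight optimum on all inputs [4], and [14] gives worst-case approximation factors for restricted inputs. Neely [10] compares a queue-based rule with policies that optimize separately over frames of fixed length. Andrews and Zhang [3] study queue stability under adversarial channels. None of these results identifies the paths on which PFS converges or is optimal.

**The present results.** We identify those paths, assuming only that mean rates are nondegenerate and single slots are negligible (Theorem 2.2). With the bounded rates and positive offsets of [8], and with $\epsilon_n\to0$, both assumptions hold on *every* path. The characterization is the limiting case of a quantitative bound with a sharp exponent (Theorems 2.1 and 2.3). Neither a mean ODE nor a limit point has to exist.

To prove that PFS converges, it therefore suffices to construct one good clairvoyant schedule. In this way we remove the boundedness, density and continuity conditions of [8] (Theorem 2.4). For sample averages we also transfer pathwise rates of convergence from a schedule that knows the optimal weights to PFS (Theorem 2.5). We do not treat the model of [8] with queued arrivals, or its variant in which the decision and the update use different rates.

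**Sources of the method.** The insight that (1.2) preserves order comes from [8]. Our comparison lemma is a quantitative, discrete counterpart of it. It follows sums over groups of users that are separated from the rest by a gap. Related devices appear in the analysis of greedy carpool scheduling [2, 5] and of consensus dynamics [7]. Using the growth of $U$ to keep throughputs away from zero is in the spirit of [13, 14], and comparison with a stationary policy is standard [11].

Section 2 states the assumptions and theorems. Section 3 proves the comparison results and gives the two-user example showing that they are sharp. Section 4 deals with limits and rates, and Section 5 with other utilities and multiple channels.

## 2 Assumptions and Main Theorems

**Definitions.** Let $|\cdot|$ be the maximum norm and $e_i$ the $i$th unit vector. Let $A_n$ be the compact convex set of values that $\varphi_n$ takes over all schedules. The *hindsight optimum* $\theta_n^*$ is the maximizer of $U$ on $A_n$. The *loss* of a schedule is

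$$L_n(\varphi)=U(\theta^*_n)-U(\varphi_n)\ge0 .$$

A schedule is *asymptotically optimal* if $L_n(\varphi)\to0$. Since $\theta_n^*$ reallocates the whole past for each $n$, such a schedule need not exist.

For $p\ge0$ put $\sigma_n(p)=\max_ip_ir_{i,n}$ and $s_n(p)=\max_{x\in A_n}p\cdot x$. Then

$$s_n(p)=(1-\epsilon_n)s_{n-1}(p)+\epsilon_n\sigma_n(p). \tag{2.1}$$

In particular, $s_n(e_i)$ is the running mean rate of user $i$. Finally, let

$$\tau_n=\epsilon_n(1+|R_n|),\qquad \kappa=\limsup_n\tau_n .$$

**Assumptions.** The first concerns a single path. The second is used only for convergence in probability.

**A2.1.** *There are $0<a\le b$ such that $a\le d_i+s_n(e_i)\le b$ for all $i$ and all large $n$.*

**A2.2.** *The $R_n$ are random with finite means, and for each $p\ge0$ there is a number $\sigma(p)$ such that*

$$\lim_{k\to\infty}\limsup_{n\to\infty}E\Big|\frac1k\sum_{l=n+1}^{n+k}\sigma_l(p)-\sigma(p)\Big|=0 .$$

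**Comments on the assumptions.** If the rates are bounded and all $d_i>0$, then (A2.1) always holds, and $\kappa=O(\limsup\epsilon_n)$. Every stationary ergodic channel with finite means satisfies (A2.2), with $\sigma(p)=E\sigma_1(p)$.

The hypotheses of [8, Theorem 2.2] also imply (A2.2). Take $p_i=1/(d_i+x_i)$ with $x\ge0$. Ties have probability zero there, so conditions (2.2) and (2.5) of [8] each imply that the conditional expectation of a late, long block average of $\sigma_l(p)$, given the past, is close in $L^1$ to a constant. Cut a much longer block into such blocks. Their averages, minus these conditional expectations, are bounded martingale differences, so they average out. This gives (A2.2) for these $p$, and homogeneity and continuity give it for all $p$.

**Results for a single path.**

**Theorem 2.1.** *Assume (A2.1). There is $C=C(N,a,b)$ with the following properties. If $\varphi$ is any schedule and $\delta=\limsup_nL_n(\varphi)$, then*

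$$\limsup_n\big(|\theta_n-\theta^*_n|+L_n(\theta)\big)\le C\,(\delta^{1/3}+\kappa). \tag{2.2}$$

*If $\theta'$ is a second run of PFS on the same path, with any admissible initial condition and any tie-breaking, then $\limsup_n|\theta_n-\theta'_n|\le C\kappa$.*

The second assertion holds even on paths where PFS is far from optimal. We make no attempt to optimize $C$; the proof gives a constant at least exponential in $N$.

**Theorem 2.2.** *Assume (A2.1) and $\kappa=0$. The following are equivalent.*

1. *Some schedule is asymptotically optimal.*
2. *PFS is asymptotically optimal.*
3. *$\theta_n-\theta_n^*\to0$.*

*Moreover, $\theta_n$ converges to a point $\bar\theta$ if and only if some asymptotically optimal schedule converges to $\bar\theta$.*

**Theorem 2.3.** *Let $N=2$, $d=0$, $\theta_0=(1,1)$ and $\epsilon_n=1/(n+1)$. For each $0<\eta\le1/20$ there is a path with rates in $[0,6]$, satisfying (A2.1) with $a=1/2$ and $b=6$, and a schedule $\varphi$, such that*

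$$\limsup_nL_n(\varphi)\le36\eta^3,\qquad \limsup_nL_n(\theta)\ge\frac{\eta}{60},\qquad \limsup_n|\theta_n-\theta_n^*|\ge\frac{\eta}{120}.$$

Thus the exponent $1/3$ cannot be raised for either term on the left of (2.2).

**The limit point.** Given a function $\sigma$ as in (A2.2) or in part (a) below, define

$$\Gamma=\{x\ge0:\ p\cdot x\le\sigma(p)\text{ for all }p\ge0\},\qquad \bar\theta=\arg\max_{\Gamma}U .$$

**Theorem 2.4.** *In each part, suppose that $d_i+\sigma(e_i)>0$ for all $i$.*

*(a) If $\epsilon_n\to0$ and $s_n(p)\to\sigma(p)<\infty$ for each $p\ge0$, then $\theta_n\to\bar\theta$ and $L_n(\theta)\to0$. In particular, this holds almost surely for $\epsilon_n=1/(n+1)$ on every stationary ergodic channel with finite means.*

*(b) Assume (A2.2), and that either all $d_i>0$ or the channel is stationary and ergodic. Then $\theta_n\to\bar\theta$ and $L_n(\theta)\to0$ in probability in each of two regimes:*

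- *$n\to\infty$, where $\epsilon_n\to0$ and $\epsilon_{n+1}/\epsilon_n\to1$;*
- *$\epsilon_n\equiv\epsilon$, where $\epsilon\to0$ and $\epsilon n\to\infty$.*

**The rate of convergence.** The last theorem again concerns a single path, so it places no condition on the dependence between slots.

**Theorem 2.5.** *Let $\epsilon_n=1/(n+1)$. Let $\bar\theta\ge0$ satisfy $d_i+\bar\theta_i>0$ for all $i$, and put $\bar p=\nabla U(\bar\theta)$. Let $0<g_n\to0$, with $n^\gamma g_n$ eventually nondecreasing for some $\gamma<1$. Suppose that a schedule $\varphi$ serves only maximizers of $\bar p_ir_{i,n}$ and satisfies $|\varphi_n-\bar\theta|=O(g_n)$. Then $|\theta_n-\bar\theta|=O(g_n)$.*

*In particular, suppose that the $R_n$ are i.i.d. with finite second moments and $d_i+Er_{i,1}>0$ for all $i$. Then the limit of Theorem 2.4 satisfies*

$$|\theta_n-\bar\theta|=O\big(\sqrt{(\log\log n)/n}\big)\quad\text{almost surely}.$$

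*This order is exact if $\sigma_1(\bar p)$ has positive variance.*

## 3 Comparing Two Schedules: Proofs of Theorems 2.1–2.3

We show first that PFS starves nobody. We then show that a nearly optimal schedule rarely departs much from rule (1.2), and that any two schedules with this property approach each other.

**Lemma 3.1.** *Under (A2.1), $\liminf_n\min_i(d_i+\theta_{i,n})\ge a_0$, where $a_0>0$ depends only on $N,a,b$.*

**Proof.** Write $X=d+\theta$, $T_0=\log(2b/a)$ and $\Lambda=e^{2(T_0+1)}$. Take large $m<n$ with $T_0\le t_n-t_m\le T_0+1$. Let $z=X_{k,n}$ be the smallest coordinate of $X_n$. By (2.1) and (A2.1),

$$\sum_{m<l\le n}\epsilon_l(d_k+r_{k,l})\ge a-e^{-T_0}b=a/2 .$$

Since $d_k\le z$, it follows that $\sum_l\epsilon_lr_{k,l}\ge a/4$ whenever $z\le a/(4T_0+4)$. Also $X_l\ge(1-\epsilon_l)X_{l-1}\ge e^{-2\epsilon_l}X_{l-1}$, so $X_{k,l}\le\Lambda z$ for $m\le l\le n$. Rule (1.2) gives

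$$U(\theta_l)-U(\theta_{l-1})\ge N\log(1-\epsilon_l)+\log\big(1+\epsilon_lr_{k,l}/X_{k,l-1}\big).$$

For such $z$, summing yields

$$U(\theta_n)-U(\theta_m)\ge-N\log\Lambda+\log\big(1+a/(4\Lambda z)\big).$$

Hence there is $z_0=z_0(N,a,b)>0$ such that $z\le z_0$ implies $U(\theta_n)\ge U(\theta_m)+1$. In every case, then,

$$U(\theta_n)\ge\min\{U(\theta_m)+1,\ N\log z_0\}.$$

Iterating backward from $n$ gives $\liminf U(\theta_n)\ge N\log z_0$. As $X_{i,n}\le b$ for large $n$, we may take $a_0=z_0^N/b^{N-1}$. ∎

**Definitions.** A *stretch* is an interval $(m,n]$ of slots, and its *length* is $t_n-t_m$. A schedule on a stretch may start from any nonnegative vector at time $m$. Fix $B\ge1$. The stretch is *regular* for $\varphi$ if

$$\frac1B\le d_i+\varphi_{i,l}\le B,\qquad \sum_{k<u\le k'}\tau_u\le B(1+t_{k'}-t_k) \tag{3.1}$$

for all $i$ and all $l,k,k'\in[m,n]$ with $k\le k'$. Then $|\varphi_l-\varphi_{l-1}|\le B\tau_l$. The schedule is *$\delta$-optimal* on the stretch if, for each $l\le n$, no change of its shares in $(m,l]$ raises $U(\varphi_l)$ by more than $\delta$. Both properties pass to substretches.

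Let $\bar\tau$ be the largest $\tau_l$ on the stretch. In the next two lemmas, $\eta$ satisfies

$$32B^4\bar\tau\le\eta\le1/2. \tag{3.2}$$

The *index* of user $i$ in slot $l$ under $\varphi$ is $r_{i,l}/(d_i+\varphi_{i,l-1})$. A user is *good* for $\varphi$ if its index is at least $1-\eta$ times the largest index. The *mistake* of $\varphi$ in slot $l$ is

$$M_l(\varphi)=\epsilon_l|R_l|\sum_{j\text{ not good}}\pi_{j,l}.$$

For PFS it is zero. Up to Proposition 3.4, the positive constants $C,c$ depend only on $N$ and $B$. We put $T=\log(2B^2)$.

**Lemma 3.2.** *If $\varphi$ is $\delta$-optimal on a regular stretch of length at most $T+1$, then $\sum_lM_l(\varphi)\le C\delta/\eta^2$.*

**Proof.** Let $X=d+\varphi$ and $h=\eta/(32B^4)\ge\bar\tau$. Cut the stretch into blocks on which $\sum\tau_l\le2h$, with $\sum\tau_l\ge h$ on all but the last. There are at most $C/\eta$ blocks.

Fix a block $(k,k']$. In each of its slots $l$, move the shares of the users that are not good to a user $i(l)$ of largest index. This changes $X_{k'}$ by

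$$\Delta=\sum_lw_l\sum_{j\text{ not good}}\pi_{j,l}\big(r_{i(l),l}e_{i(l)}-r_{j,l}e_j\big),\qquad w_l=\epsilon_l\prod_{l<u\le k'}(1-\epsilon_u).$$

Here $\epsilon_l/2\le w_l\le\epsilon_l$ and $|\Delta|\le2h$.

By the mean value theorem, the utility rises by $\sum_i\Delta_i/\xi_i$ for some $\xi$ between $X_{k'}$ and $X_{k'}+\Delta$. For $l$ in the block, $|\xi-X_{l-1}|\le4Bh\le1/(2B)$, and so $|1/\xi_i-1/X_{i,l-1}|\le8B^3h$. The largest index is at least $|R_l|/B$. Therefore, if $j$ is not good,

$$\frac{r_{i(l),l}}{\xi_{i(l)}}-\frac{r_{j,l}}{\xi_j}\ge|R_l|\Big(\frac\eta B-16B^3h\Big)=\frac{\eta|R_l|}{2B}.$$

So $\delta\ge(\eta/4B)\sum_{k<l\le k'}M_l(\varphi)$. Now sum over the blocks. ∎

**Lemma 3.3.** *Let $(m,n]$ have length in $[T,T+1]$ and be regular for two schedules $\varphi,\psi$. Put*

$$X=d+\varphi,\quad Y=d+\psi,\quad v_{i,l}=\frac{X_{i,l}}{Y_{i,l}}-1,\quad f=\max_{i,\ m\le l\le n}v_{i,l}^+ .$$

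*Then*

$$\max_iv_{i,n}\le(1-2^{-N-1})f+C\Big(\eta+\sum_l\big[M_l(\varphi)+M_l(\psi)\big]\Big).$$

**Proof.** Let $\pi,\pi'$ be the shares of $\varphi,\psi$. From (1.1),

$$v_{i,l}-v_{i,l-1}=-\beta_{i,l}v_{i,l-1}+\frac{\epsilon_lr_{i,l}(\pi_{i,l}-\pi'_{i,l})}{Y_{i,l}},\qquad \beta_{i,l}=1-\frac{(1-\epsilon_l)Y_{i,l-1}}{Y_{i,l}}. \tag{3.3}$$

We have $0\le\beta_{i,l}<1$, and for every $i$,

$$\sum_l\beta_{i,l}\ge1-\prod_l(1-\beta_{i,l})\ge1-e^{-T}B^2=1/2. \tag{3.4}$$

By (3.1) and (3.2), $|v_{i,l}-v_{i,l-1}|\le\eta$ and $|1/Y_{i,l}-1/Y_{i,l-1}|\le\eta$.

*Step 1: a group that is ahead gains almost nothing.* Let $\lambda=4B^2\eta$. Call a set $S$ of users *separated at time $l$* if $v_{i,l}-v_{j,l}>\lambda$ for all $i\in S$ and $j\notin S$. We claim that such a set satisfies

$$\sum_{i\in S}(v_{i,l}-v_{i,l-1})\le\zeta_l-\sum_{i\in S}\beta_{i,l}v_{i,l-1},\qquad \zeta_l=3B\eta\tau_l+B\big[M_l(\varphi)+M_l(\psi)\big]. \tag{3.5}$$

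This is clear if $R_l=0$. Otherwise, let $i$ be good for $\varphi$ and $j$ good for $\psi$. Both have positive rates. With $X,Y$ taken at time $l-1$,

$$r_{i,l}/X_i\ge(1-\eta)r_{j,l}/X_j,\qquad r_{j,l}/Y_j\ge(1-\eta)r_{i,l}/Y_i .$$

Multiplying gives $X_j/Y_j\ge(1-\eta)^2X_i/Y_i$. Hence $v_{i,l}-v_{j,l}\le2B^2\eta+2\eta\le\lambda$, so $i\in S$ forces $j\in S$.

Sum the last term of the recursion (3.3) over $S$, and replace $Y_{i,l}$ by $Y_{i,l-1}$. The replacement costs at most $2\eta\tau_l$, and leaves

$$\epsilon_l\sum_{i,j}\pi_{i,l}\pi'_{j,l}\Big(1_{\{i\in S\}}\frac{r_{i,l}}{Y_{i,l-1}}-1_{\{j\in S\}}\frac{r_{j,l}}{Y_{j,l-1}}\Big).$$

The bracket never exceeds $B|R_l|$. When $i$ and $j$ are both good, it is at most $\eta B|R_l|$: either $i\notin S$, or both lie in $S$ and the goodness of $j$ applies. This proves (3.5).

*Step 2: following the leader backward in time.* Let $i_0$ maximize $v_{i,n}$, and put $S_{n+1}=\{i_0\}$. For $l=n,\dots,m$, obtain $S_l$ from $S_{l+1}$ as follows. As long as some outside user $j$ has $v_{j,l}\ge v_{i,l}-\lambda$ for a current member $i$, adjoin $j$. The resulting set $S_l$ is separated at time $l$.

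Let $D_l(S)=\sum_{i\in S}(f-v_{i,l})$, a sum of nonnegative terms. An adjoined user has $f-v_{j,l}\le D_l(S)+\lambda$. So each adjunction at most doubles $D_l(S)+\lambda$. Put

$$P_l=f-v_{i_0,n}+\lambda+\sum_{l<u\le n}\zeta_u,\qquad W_l=\sum_{l<u\le n}\beta_{i_0,u}.$$

Suppose that $2^{N-1}P_m<f/4$. We show by backward induction that

$$D_l(S_l)+\lambda\le2^{|S_l|-1}P_l-fW_l/2, \tag{3.6}$$

where $|S_l|$ is the number of members. For $l=n$, this follows from the doubling bound. If it holds at $l>m$, then each $i\in S_l$ has

$$v_{i,l-1}\ge f-D_l(S_l)-\lambda\ge f/2 .$$

So (3.5) gives $D_{l-1}(S_l)\le D_l(S_l)+\zeta_l-f\beta_{i_0,l}/2$. The doubling bound then gives (3.6) at $l-1$.

At $l=m$, the right side of (3.6) is negative by (3.4), which is impossible. Therefore $P_m\ge2^{-N-1}f$. Since $\sum_l\tau_l\le B(T+2)$, this proves the lemma. ∎

**Proposition 3.4.** *Let $(m,n]$ be regular for a run $\theta$ of PFS and for a schedule $\psi$ that is $\delta$-optimal on it. Then*

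$$|\theta_n-\psi_n|\le C\big(\delta^{1/3}+\bar\tau+e^{-c(t_n-t_m)}\big).$$

*If instead $\psi$ is another run of PFS, the bound holds without the term $\delta^{1/3}$.*

**Proof.** Take $\eta=\max\{\delta^{1/3},32B^4\bar\tau\}$, reading $\delta=0$ in the second case. If $\eta>1/2$, the bound is trivial. Otherwise, by Lemma 3.2, the mistakes of $\psi$ total at most $C\eta$ on each substretch of length at most $T+1$. In the second case they vanish.

Let $F_k$ be the maximum of $v_{i,l}^+$ over all $i$ and all $l\le n$ with $t_l-t_m\ge k(T+1)$. Each time counted in $F_{k+1}$ ends a substretch of length in $[T,T+1]$ whose times are all counted in $F_k$. Lemma 3.3 gives

$$F_{k+1}\le(1-2^{-N-1})F_k+C\eta,\qquad F_0\le B^2 .$$

Iterate this, and then exchange the roles of the two schedules. ∎

**Proof of Theorem 2.1.** Summing (2.1) gives

$$\sum_{k<l\le k'}\epsilon_lr_{i,l}=s_{k'}(e_i)-s_k(e_i)+\sum_{k<l\le k'}\epsilon_ls_{l-1}(e_i). \tag{3.7}$$

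With (A2.1) and Lemma 3.1, this shows that all sufficiently late stretches are regular for $\theta$, for some $B=B(N,a,b)$. The same holds for $\theta'$, because changing the initial condition changes $s_n(e_i)$ by $o(1)$. Letting $n\to\infty$ and then $m\to\infty$ in Proposition 3.4 proves the assertion about $\theta'$.

For large $n$, all coordinates of $d+x$ are at most $b$ on $A_n$. Strong concavity and the gradient inequality give

$$|\varphi_n-\theta_n^*|^2\le2b^2L_n(\varphi),\qquad L_n(\theta)\le NB\,|\theta_n-\theta_n^*|. \tag{3.8}$$

In particular, the left side of (2.2) is bounded by a constant, so we may assume $\delta<1$.

Equal sharing shows that $U(\theta_n^*)\ge N\log(a/N)$. So eventually $U(\varphi_n)\ge N\log(a/N)-1$, which bounds each $d_i+\varphi_{i,n}$ from below. After enlarging $B$, late stretches are regular for $\varphi$ too. For each $\delta'>\delta$, the schedule $\varphi$ is $\delta'$-optimal on all sufficiently late stretches. Proposition 3.4 gives

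$$\limsup_n|\theta_n-\varphi_n|\le C(\delta^{1/3}+\kappa),$$

and (3.8) completes the proof. ∎

**Proof of Theorem 2.2.** Theorem 2.1 shows that 1 implies 3. By (3.8), 3 implies 2, and plainly 2 implies 1. If an asymptotically optimal schedule converges to $\bar\theta$, then so does $\theta_n^*$ by (3.8), and hence so does $\theta_n$.

Conversely, suppose that $\theta_n\to\bar\theta$. By Lemma 3.1, $\bar p=\nabla U(\bar\theta)$ is finite. Let $i$ be the user served in slot $l$. Rule (1.2) gives

$$0\le\sigma_l(\bar p)-\bar p_ir_{i,l}\le2\,|\nabla U(\theta_{l-1})-\bar p|\,|R_l| .$$

The running means of $|R_l|$ are bounded, so averaging gives $s_n(\bar p)-\bar p\cdot\theta_n\to0$. By concavity,

$$U(\theta_n^*)\le U(\bar\theta)+s_n(\bar p)-\bar p\cdot\bar\theta. \tag{3.9}$$

Thus $L_n(\theta)\to0$, and PFS itself is the required schedule. ∎

**A two-user example: proof of Theorem 2.3.** The throughput of user 1 will be made to rise steadily. We insert slots that user 1 narrowly wins when they occur, but that in hindsight soon belong to user 2.

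For $k\ge1$ let $n_k=(2k+2)!$ and $m_k=(2k+3)!$. Put $G(s)=2-1/s$. The rates depend on $n$ modulo 3.

- If $n\equiv0$, then $R_n=(6,0)$ when $n_k<n\le m_k$ for some $k$, and $R_n=(3,0)$ otherwise.
- If $n\equiv1$, then $R_n=(0,3)$.
- If $n\equiv2$ and $n_k<n\le2n_k$, then $R_n=3\eta\,(G(n/n_k)+2\eta,\ 1)$, and we call the slot *contested*. The other slots with $n\equiv2$ have $R_n=0$.

Condition (A2.1) holds as stated. Let $\varphi$ give every contested slot to user 2, and every other nonzero slot to the user with a positive rate.

Consider $n=sn_k\in[n_k,m_k]$. All $o(1)$ terms below are uniform in $s$ as $k\to\infty$. The uncontested slots provide throughput $(G(s),1)+o(1)$. Contested slots before $n_k$ contribute $o(1)$. Those after $n_k$ form at most a fraction $1/6+o(1)$ of all slots, and in them $G+2\eta\le8/5$. So they add at most $\eta+o(1)$ to user 1 and at most $\eta/2+o(1)$ to user 2.

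It follows that $\theta_{1,n}/\theta_{2,n}\le G(s)+\eta+o(1)$. Hence, for large $k$, PFS gives every contested slot to user 1. At $n=4n_k$, up to $o(1)$,

$$\theta_{1,n}\le\tfrac74+\tfrac25\eta,\qquad \theta_{2,n}=1,\qquad \varphi_n=(\tfrac74,\ 1+\tfrac14\eta).$$

Therefore, for large $k$,

$$L_n(\theta)\ge U(\varphi_n)-U(\theta_n)\ge\frac\eta4-\frac{\eta^2}{32}-\frac{8\eta}{35}-o(1)\ge\frac\eta{60}.$$

At these times the gradient inequality gives $L_n(\theta)\le2|\theta_n-\theta_n^*|$, which proves the bound on the distance.

For $\varphi$, the gradient inequality gives

$$L_n(\varphi)\le\frac1{n+1}\sum_{\text{contested }l\le n}\Big(\frac{r_{1,l}}{\varphi_{1,n}}-\frac{r_{2,l}}{\varphi_{2,n}}\Big)^+ .$$

For $m_k\le n\le n_{k+1}$ this is $o(1)$. For $n=sn_k\in[n_k,m_k]$, we have $\varphi_{1,n}=G(s)+o(1)$ and $1-o(1)\le\varphi_{2,n}\le1+\eta/2+o(1)$. So the term with $l=s'n_k>n_k$ is at most

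$$3\eta\,\big(G(s')-G(s)+3\eta\big)^++o(1).$$

The main part is at most $9\eta^2$. Since $G'\ge1/4$ on $[1,2]$, it vanishes unless $s'>\min\{s,2\}-12\eta$. At most $4\eta n_k+1$ contested slots $l\le n$ meet this condition. Hence $L_n(\varphi)\le36\eta^3+o(1)$. ∎

## 4 Limits and Rates: Proofs of Theorems 2.4 and 2.5

Fix a length $T_1\ge1$. For each $n$ with $t_n$ large, choose $m$ with $T_1\le t_n-t_m\le T_1+1$. Let $\omega$ be the largest of the numbers $\epsilon_l$ and $|s_l(p)-\sigma(p)|$, where $m\le l\le n$ and $p$ ranges over probability vectors.

**Lemma 4.1.** *Under Theorem 2.4(a), $\omega\to0$. Under Theorem 2.4(b), $\omega\to0$ in probability.*

**Proof.** We have $|s_l(p)-s_l(p')|\le\sum_i|p_i-p_i'|s_l(e_i)$, and likewise for $\sigma_l$ and hence for $\sigma$. So it suffices to treat each $p$ separately. This settles (a).

For (b), put $y_l=s_l(p)-\sigma(p)$ and fix $k$. For the block $(jk,(j+1)k]$ define

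$$Z_j=\Big|\frac1k\sum_l\sigma_l(p)-\sigma(p)\Big|,\qquad a_j=1-\prod_l(1-\epsilon_l).$$

By (A2.2), $z_k=\limsup_jEZ_j$ tends to zero as $k\to\infty$.

In either regime, the weights that (2.1) gives to the slots of the block are $(1+o(1))a_j/k$. Since $\sigma_l(p)\ge0$, the block average of $|\sigma_l(p)-\sigma(p)|$ is at most $Z_j+2\sigma(p)$. Hence

$$|y_{(j+1)k}|\le(1-a_j)|y_{jk}|+a_j(2Z_j+o(1)),$$

and inside the block $|y_l|\le|y_{jk}|+2a_j(Z_j+2\sigma(p))$.

The first inequality gives $\limsup E|y_{jk}|\le2z_k$ as $t_{jk}\to\infty$. The blocks meeting $[m,n]$ have $\max a_j\to0$ and, eventually, $\sum a_j\le T_1+2$. So

$$\limsup E\max_{m\le l\le n}|y_l|\le(2T_1+6)z_k .$$

Now let $k\to\infty$. ∎

In both cases, then, $\sigma$ is a uniform limit, on the probability vectors, of support functions of realizations of the sets $A_n$. Taking limits of maximizers shows that $\max_{x\in\Gamma}p\cdot x=\sigma(p)$ for each $p\ge0$. The set $\Gamma$ is compact and convex. It is closed under decreasing coordinates toward zero, so it contains each $\sigma(e_i)e_i$. Thus $\bar\theta$ is well defined and all $d_i+\bar\theta_i>0$. With $\bar p=\nabla U(\bar\theta)$, first-order optimality gives

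$$\bar p\cdot\bar\theta=\sigma(\bar p). \tag{4.1}$$

The next lemma builds the clairvoyant schedule. Its constants depend only on $N$, $d$ and $\sigma$.

**Lemma 4.2.** *If $\omega$ is small enough, then $\sum_{k<l\le k'}\tau_l\le C(\omega+t_{k'}-t_k)$ for $m\le k\le k'\le n$. Moreover, there is a schedule $\psi$ on $(m,n]$, with $\psi_m=\bar\theta$, that stays within $C\sqrt\omega$ of $\bar\theta$ and is $C\sqrt\omega$-optimal.*

**Proof.** The first claim follows from (3.7). Cut $(m,n]$ into blocks of length in $[\sqrt\omega,2\sqrt\omega]$, allowing the last to be shorter.

For a block $(k,k']$, let $\Pi=\prod_{k<l\le k'}(1-\epsilon_l)$. The possible values of $y=\psi_{k'}-\Pi\psi_k$ form a compact convex set. On probability vectors its support function is $s_{k'}-\Pi s_k$, which is within $2\omega$ of $(1-\Pi)\sigma$. Since $\bar\theta\in\Gamma$, the minimax theorem provides a possible $y$ for which every coordinate of $y-(1-\Pi)\bar\theta$ is at least $-2\omega$. By (4.1), also $\bar p\cdot(y-(1-\Pi)\bar\theta)\le C\omega$. As all $\bar p_i>0$, we get $|y-(1-\Pi)\bar\theta|\le C\omega$.

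Use this choice in every block. Then

$$|\psi_{k'}-\bar\theta|\le\Pi|\psi_k-\bar\theta|+C\omega,$$

with $\Pi\le e^{-\sqrt\omega}$ in all blocks but the last. So the error is at most $C\sqrt\omega$ at the ends of the blocks. By the first claim, the same holds inside them.

Finally, any schedule $\varphi$ with $\varphi_m=\bar\theta$ satisfies

$$\bar p\cdot\varphi_l\le s_l(\bar p)+|s_m(\bar p)-\bar p\cdot\bar\theta|\le\bar p\cdot\bar\theta+C\omega .$$

By concavity, $U(\varphi_l)\le U(\bar\theta)+C\omega\le U(\psi_l)+C\sqrt\omega$. ∎

**Proof of Theorem 2.4.** Suppose that $\omega$ is small and that $d_i+\theta_{i,l}\ge a_1>0$ for all $i$ and $m\le l\le n$. We also have $\theta_{i,l}\le\sigma(e_i)+\omega$. Lemma 4.2 and Proposition 3.4 then give

$$|\theta_n-\bar\theta|\le C\big(\omega^{1/6}+e^{-cT_1}\big),$$

where $C,c$ depend only on $N,d,\sigma,a_1$. By Lemma 4.1, and because $T_1$ is arbitrary, convergence follows once we find an $a_1$ that does not depend on $T_1$. Then $L_n(\theta)\to0$ by (3.9) and (4.1).

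In (a), Lemma 3.1 supplies $a_1$. For a stationary ergodic channel, the hypothesis of (a) holds almost surely by Birkhoff's theorem for rational $p$ and the Lipschitz bound in Lemma 4.1.

In (b), a user with a positive offset needs no argument. So let the channel be stationary and ergodic, and let $d_k=0$. Since $Er_{k,1}>0$, there is $H$ such that the following event has probability $q>0$: $r_{k,l}>0$, and all nonzero rates in slot $l$ lie in $[1/H,H]$. Call such slots *marked*.

The argument of Lemma 4.1 applies equally to the running mean of the indicator of marked slots. Combine it with the identity corresponding to (3.7). With probability tending to one, every $l\in[m,n]$ then ends a stretch, of length between 1 and 2, in which the marked slots have total step size at least $q/2$.

Put $z=\theta_{k,l}$. The throughput of user $k$ is at most $e^4z$ throughout that stretch. By (1.2), a user who wins a marked slot has a rate of at least $1/H$, and has a throughput of at most $H^2e^4z$ just beforehand. Consider the last marked slot that a given user wins. If its earlier marked slots have total step size $w$, they contribute at least $e^{-4}w/H$ to its throughput. Hence $w\le e^8H^3z$. Summing over users,

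$$q/2\le N\big(e^8H^3z+\max_u\epsilon_u\big).$$

So $z\ge q/(4Ne^8H^3)$ once the steps are small. This supplies $a_1$. ∎

**Proof of Theorem 2.5.** Write $p=\bar p$ and $\sigma_n=\sigma_n(p)$. Constants may depend on the path. The hypothesis gives $s_n(p)=p\cdot\varphi_n=p\cdot\bar\theta+O(g_n)$. Hence

$$\sum_{l\le n}\sigma_l=O(n),\qquad \sigma_n=O(ng_n).$$

Also $\varphi_{i,n}\le s_n(e_i)\le s_n(p)/p_i$. So (A2.1) holds, and $X=d+\theta$ is bounded away from zero by Lemma 3.1.

Let $V_{k,n}=(n+1)p_k(\theta_{k,n}-\varphi_{k,n})$. If PFS serves $i$ in slot $n$ and $\varphi$ has shares $\pi$, then

$$V_{k,n}-V_{k,n-1}=p_ir_{i,n}1_{\{k=i\}}-\sigma_n\pi_{k,n},\qquad p_kX_{k,n-1}=1+V_{k,n}/n+O(g_n). \tag{4.2}$$

If $\sigma_n=0$, then $V$ does not move. Otherwise, let $j$ be any user with $\pi_{j,n}>0$. By (1.2),

$$\frac{p_iX_{i,n-1}}{p_jX_{j,n-1}}\le\frac{p_ir_{i,n}}{\sigma_n}\le1 .$$

Put $H_n=Kng_n$ with $K$ a large constant. For large $n$, $H_n$ is nondecreasing, and

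$$V_{i,n}-V_{j,n}\le H_n,\qquad \sigma_n-p_ir_{i,n}\le C\sigma_n\big(|V_{i,n}-V_{j,n}|+H_n\big)/n. \tag{4.3}$$

For a vector $v$, define

$$\Phi_n(v)=\max_{S\ne\emptyset}\Big[\frac1{|S|}\sum_{k\in S}v_k-H_n(N-|S|)\Big].$$

Singletons show that $\max_kv_k\le\Phi_n(v)+NH_n$. A maximizing set $S$ also maximizes

$$\sum_{k\in S}(v_k-\Phi_n(v))-H_n|S|(N-|S|)$$

over all sets, including the empty one. Removing or adding one user therefore gives

$$v_k\ge\Phi_n(v)+H_n(N-2|S|+1)\ \ (k\in S),\qquad v_k\le\Phi_n(v)+H_n(N-2|S|-1)\ \ (k\notin S).$$

So members of $S$ exceed nonmembers by at least $2H_n$, and differ from each other by at most $2NH_n$.

First let $S$ attain $\Phi_n(V_n)$. If $i\in S$, then by (4.3) every user served by $\varphi$ is in $S$. Whether or not $i\in S$, (4.2) now shows that $\sum_{k\in S}V_k$ does not increase in slot $n$. Hence $\Phi_n(V_n)\le\Phi_{n-1}(V_{n-1})$.

Next let $S$ attain $\Phi_n(-V_n)$. The sum $-\sum_{k\in S}V_k$ can increase in slot $n$ only if $\varphi$ serves some $j\in S$. In that case (4.3) forces $i\in S$, and the increase is at most $\sigma_n-p_ir_{i,n}\le C\sigma_ng_n$. Hence

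$$\Phi_n(-V_n)\le\Phi_{n-1}(-V_{n-1})+C\sigma_ng_n .$$

For a large fixed $n_0$, partial summation gives

$$\sum_{n_0\le l\le n}\sigma_lg_l\le n^\gamma g_n\sum_{l\le n}\sigma_ll^{-\gamma}=O(ng_n).$$

Therefore $|V_n|=O(ng_n)$, which proves the first assertion.

A schedule of the required form exists on every stationary ergodic channel covered by Theorem 2.4. Consider the mean throughputs of the schedules $\pi_n=\pi(R_n)$, with $\pi(\cdot)$ measurable. They form a convex subset of $\Gamma$, which is compact by weak-* compactness and has support function $\sigma$ on $p\ge0$. By the minimax theorem it contains a point $x\ge\bar\theta$, and $x=\bar\theta$ because $U$ is increasing. By (4.1), the corresponding schedule almost surely serves only maximizers of $\bar p_ir_{i,n}$.

In the i.i.d. case, the law of the iterated logarithm applies to this schedule and gives $g_n=\sqrt{(\log\log n)/n}$. For exactness, note that $\bar p\cdot\theta_n\le s_n(\bar p)$. If $\sigma_1(\bar p)$ has positive variance, the same law gives $s_n(\bar p)\le\bar p\cdot\bar\theta-cg_n$ infinitely often, for some $c>0$. ∎

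**An example with no limit point.** Let $d=0$ and $\epsilon_n=1/(n+1)$. Multiply a stationary ergodic channel with finite positive means by the common shadowing factor $2+\sin\log n$. The running mean $\bar c_n$ of this factor oscillates forever. Let $\sigma$ and $\bar\theta$ belong to the unshadowed channel, and use the shares just constructed for it. Partial summation gives, almost surely,

$$s_n(p)=\bar c_n\sigma(p)+o(1),\qquad \varphi_n=\bar c_n\bar\theta+o(1).$$

Since $\nabla U(\bar c_n\bar\theta)=\bar p/\bar c_n$, (4.1) shows that $\varphi$ is asymptotically optimal. Theorem 2.2 gives $\theta_n-\bar c_n\bar\theta\to0$. Thus PFS is asymptotically optimal although it does not converge.

## 5 Extensions

### 5.1 The α-Fair Utilities

Let $\alpha>0$ and $c_i>0$. Let $U$ have partial derivatives $c_i(d_i+x_i)^{-\alpha}$, and replace the index in (1.2) by $c_ir_{i,n}(d_i+\theta_{i,n-1})^{-\alpha}$. This family contains the power utilities of [8, Section 5.1].

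**Theorem 5.1.** *If all $d_i>0$, then Theorems 2.1, 2.2 and 2.4 hold for this rule and utility. The constants also depend on $\alpha$, the $c_i$ and $d$.*

**Proof.** The offsets replace all lower bounds on throughputs, including Lemma 3.1. Apart from Lemma 3.3, the remaining arguments use only that $U$ is smooth and strongly concave, with partial derivatives bounded away from zero, on the relevant compact set. Only their constants change, including the one in (3.2).

In Lemma 3.3, a good pair now satisfies $X_j/Y_j\ge(1-\eta)^{2/\alpha}X_i/Y_i$. So we can again take $\lambda=C\eta$. Multiply the recursion (3.3) by $w_{i,l}=c_iY_{i,l}^{1-\alpha}$. These weights lie in a fixed interval $[1/K,K]$, and they convert $r_{i,l}/Y_{i,l}$ into $c_ir_{i,l}Y_{i,l}^{-\alpha}$. Step 1 then gives (3.5) with weights $w_{i,l}$ in both sums, and with larger constants in $\zeta_l$.

In Step 2, use $D_l(S)=\sum_{i\in S}w_{i,l}(f-v_{i,l})$. An adjunction multiplies $D_l+\lambda$ by at most $1+K^2$. Passing from $w_{i,l}$ to $w_{i,l-1}$ multiplies it by at most $1+C\tau_l$. Put

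$$Q_l=(1+K^2)^{|S_l|-1}P_l\prod_{l<u\le n}(1+C\tau_u).$$

If $Q_m<f/(4K)$, the same induction gives $D_l(S_l)+\lambda\le Q_l-fW_l/(2K)$, which is impossible at $l=m$. The product is bounded, so $P_m\ge cf$. This is Lemma 3.3 with $c$ in place of $2^{-N-1}$. ∎

### 5.2 Multiple Channels and General Rate Sets

Suppose now that slot $n$ offers a nonempty compact convex set $K_n\subset[0,b]^N$ of rate vectors. For example, $K_n$ may be the convex hull of the options provided by several carriers or by coordinated antennas. A schedule picks $y_n\in K_n$ and sets $\varphi_n=(1-\epsilon_n)\varphi_{n-1}+\epsilon_ny_n$. PFS picks $x_n\in K_n$ to maximize $\nabla U(\theta_{n-1})\cdot x_n$, with $U$ as in (1.3).

**Theorem 5.2.** *Let all $d_i>0$ and $\theta_0\in[0,b]^N$, and put $\kappa=\limsup\epsilon_n$. For every such sequence of sets, (2.2) holds with right side $C(\delta^{1/4}+\kappa^{1/2})$, where $C=C(N,b,d)$. If $\epsilon_n\to0$, the conclusions of Theorem 2.2 hold.*

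**Proof.** We use the Itakura–Saito divergence

$$J_l=\sum_i(u_{i,l}-1-\log u_{i,l}),\qquad u_{i,l}=\frac{d_i+\theta_{i,l}}{d_i+\varphi_{i,l}},$$

which is comparable to $|\theta_l-\varphi_l|^2$. Let $G_l=\max_{x\in K_l}\nabla U(\varphi_{l-1})\cdot(x-y_l)\ge0$.

Identity (3.3) holds with $x_{i,l}-y_{i,l}$ in place of $r_{i,l}(\pi_{i,l}-\pi'_{i,l})$. The positive offsets give $\beta_{i,l}\ge c\epsilon_l$. By Taylor's formula,

$$J_l-J_{l-1}\le-\sum_i\beta_{i,l}\frac{(u_{i,l-1}-1)^2}{u_{i,l-1}}+\epsilon_l\big(\nabla U(\varphi_{l-1})-\nabla U(\theta_{l-1})\big)\cdot(x_l-y_l)+C\epsilon_l^2 .$$

Now $(u-1)^2/u\ge u-1-\log u$, and $\nabla U(\theta_{l-1})\cdot(x_l-y_l)\ge0$. Hence

$$J_l\le(1-c\epsilon_l)J_{l-1}+\epsilon_lG_l+C\epsilon_l^2 .$$

The bound is trivial unless $\max\{\sqrt\delta,\kappa\}<1$. Choose $h$ strictly between this maximum and 1, and cut the late slots into blocks of length in $[h,2h]$. Within one block, replace each $y_l$ by a point attaining $G_l$. This raises the utility at the end of the block by $\sum\epsilon_lG_l+O(h^2)$. Since $L_l(\varphi)\le h^2$ for large $l$, it follows that $\sum\epsilon_lG_l\le Ch^2$.

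So across a block $(k,k']$ we have $J_{k'}\le e^{-ch}J_k+Ch^2$, and inside it $J_l\le J_k+Ch^2$. Therefore $\limsup J_l\le Ch$. Letting $h$ decrease to $\max\{\sqrt\delta,\kappa\}$ and using (3.8), with adjusted constants, proves the bound. The proof of Theorem 2.2 now applies with $\sigma_l(p)=\max_{x\in K_l}p\cdot x$. ∎

We do not claim that the exponent $1/4$ is sharp.
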